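# Which channels have a quasi-convex MSE in regularized semi-blind estimation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic mean square error (MSE) of the semi-blind subspace estimator is a sum of quadratic fractions of the weighting coefficient. Such sums can have several local minima. For this estimator, however, the coefficients of the sum are tied to a single impulse response, and we ask which curves actual channels produce.

For the estimator whose observation window has the length of the channel, we determine all system dimensions for which quasi-convexity is guaranteed. It holds for every channel, noise level and training ratio if and only if the channel has one tap, or has two taps and at most five receive antennas.

For long channels, no restriction on the shape remains. At any noise level and training ratio, the rescaled MSE of a two-antenna channel can approximate any smooth function. We also find the exact worst-case loss, with two antennas, of a search that stops at the first local minimum.

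**Index Terms:** Channel estimation, Local minima, Quasi-convexity, Semi-blind estimation, Subspace method, Toeplitz matrices.

## I. Introduction

Semi-blind estimators add a blind criterion to a least-squares fit on the pilots, and their accuracy depends on the relative weight of the two terms. The choice of this weight has been studied for single-input multiple-output (SIMO) channels in [2], [3], and more recently for non-terrestrial networks in [4].

In [2], Buchoux *et al.* choose the weight by a line search on the asymptotic MSE. As reported in [1], their simulations showed a single minimum. To explain this, Kammoun, Abed-Meraim and Affes [1] wrote the MSE in the form

$$\sum_i\frac{1+c_ix^2}{(1+d_ix)^2},\qquad c_i,d_i>0,\tag{1}$$

and stated that every such sum is quasi-convex on $\mathbb R^+$.

That statement is not correct. It rests on [1, Theorem 6], according to which $\sum_i(a_ix-b_i)e^{-\alpha_ix}$ has one positive zero when all parameters are positive. The function $100(x-1)e^{-2x}+(x-10)e^{-x}$ has signs $-,+,-,+$ at $x=1,2,8,10$. Moreover, the risk of ridge regression has the form (1) and is known to have several local minima in some cases [5], [6]. Its cross-validation loss behaves similarly [7].

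These examples do not settle the observation of [2]. In ridge regression, $c_i$ and $d_i$ can be chosen freely. In channel estimation they are computed from structured matrices built on the same taps. To our knowledge, it has not been asked which functions (1) come from a channel.

In this paper, we show that the channel structure forces quasi-convexity for a small set of system dimensions, which we identify exactly. We then show that long channels produce curves of arbitrary shape.

Section II describes the estimator and Section III states the results. Section IV proves them, with the longer arguments deferred to the appendices. Section V concludes.

**Notation:** The superscripts $^H$ and $^+$ denote the conjugate transpose and the pseudo-inverse. $\mathcal P_n$ is the space of polynomials of degree at most $n$, identified with their coefficient vectors. The symbol $\int$ without limits is the average over the unit circle. We write $|f|$ for the pointwise Euclidean (or Frobenius) norm, and $\|f\|^2=\int|f|^2$. The Toeplitz matrix of the form $\int\phi|f|^2$ on $\mathcal P_n$ is $\mathcal T_n(\phi)$.

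## II. The semi-blind subspace estimator

The signal received on $N\ge2$ antennas is

$$\mathbf y_k=\sum_{l=0}^L\mathbf h_ls_{k-l}+\mathbf v_k .$$

The data symbols are i.i.d. and centered, with unit power and finite fourth moment. The noise is independent of them, white and circular Gaussian, with covariance $\sigma^2\mathbf I$.

We call $h(z)=\sum_l\mathbf h_lz^l$ *admissible* if $\|h\|=1$, $\mathbf h_L\ne0$ and $h(z)\neq0$ for all $z\in\mathbb C$. The first condition is a normalization. The other two are the usual identifiability conditions.

Throughout the paper, the observation window contains $L+1$ samples. Stacking them gives

$$\mathbf Y_k=\mathbf H(h)\mathbf S_k+\mathbf V_k,$$

where $\mathbf H(h)$ is the $N(L+1)\times(2L+1)$ filtering matrix. It has full column rank when $h$ is admissible [8]. Let $\boldsymbol\Pi$ be the projector onto the orthogonal complement of its range. The subspace criterion of [8] is

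$$f^H\mathbf Qf=\|\boldsymbol\Pi\mathbf H(f)\|_F^2,\qquad f\in\mathcal P_L^N .$$

Its estimate $\hat{\mathbf Q}$ uses the noise projector $\hat{\boldsymbol\Pi}$ of the sample covariance $\hat{\mathbf R}$ of $p$ data vectors $\mathbf Y_k$.

Suppose that $\ell$ pilots are available, with pilot matrix $\mathbf S$ satisfying $\mathbf S^H\mathbf S/\ell\to\mathbf I$. The semi-blind estimate minimizes

$$\|\mathbf y-\mathbf Sf\|^2+\lambda p\,f^H\hat{\mathbf Q}f .$$

Let $p,\ell\to\infty$ with $p/\ell\to\gamma>0$, and put $x=\gamma\lambda$. The asymptotic MSE [1], [2], divided by that of the pilot-only estimate, is

$$F(x)=\frac{1}{N(L+1)}\operatorname{Tr}\Big\{(\mathbf I+x\mathbf Q)^{-1}\Big(\mathbf I+\frac{x^2}{\gamma}\mathbf M\Big)(\mathbf I+x\mathbf Q)^{-1}\Big\}.\tag{2}$$

Here $\sigma^2\mathbf M$ is the covariance of the limit law of $\sqrt p\,\hat{\mathbf Q}h$.

## III. Quasi-convexity of the channel MSE

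A function on $\mathbb R^+$ is quasi-convex if all its sublevel sets are intervals. In particular, a function with two strict local minima is not quasi-convex. Our main result is the following classification.

**Theorem 1.** *Let $N\ge2$ and $L\ge0$.*

*(a) Suppose that $L=0$, or that $L=1$ and $N\le5$. Then, for every admissible channel and all $\sigma^2,\gamma>0$, the derivative $F'$ has exactly one positive zero and $F$ is quasi-convex.*

*(b) For every other pair $(N,L)$, there is a nonempty open set of triples $(h,\sigma^2,\gamma)$, with $h$ admissible, for which $F$ has at least two strict local minima.*

For example, (b) applies to the three-tap channel proportional to $(1-\sqrt3z+z^2,\ \epsilon z)^T$, for small $\epsilon$ and suitable $\sigma^2$ and $\gamma$. The examples behind (b) use low noise and large $\gamma$. The next result needs neither.

**Theorem 2.** *Fix $\sigma^2,\gamma>0$, a compact interval $I\subset(0,\infty)$, a real function $\varphi\in C^2(I)$ and $\epsilon>0$. There are an admissible two-antenna channel and constants $\tau,C_1>0$, $C_0\in\mathbb R$ such that*

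$$\|C_0+C_1F(\tau\,\cdot)-\varphi\|_{C^2(I)}<\epsilon .$$

Thus two antennas can give arbitrarily many local minima, with depths in any prescribed order. These minima may be shallow. The last theorem shows that a local minimum can also cost the whole benefit of the blind criterion.

**Theorem 3.** *Let $N=2$, fix $\gamma>0$, and let $x_1$ be the smallest local minimizer of $F$. Then $F\ge(1+\gamma/2)^{-1}$, and*

$$\sup_{L,h,\sigma^2}\ \frac{F(x_1)}{\min F}=1+\frac\gamma2 .$$

The proofs follow these steps.

- We express $\mathbf Q$ and $\mathbf M$ through the channel polynomials, and reduce quasi-convexity for all $\gamma$ to the monotonicity of one function $\Gamma$.
- We prove this monotonicity for two taps and at most five antennas.
- We show that it fails in the dimensions of Theorem 1(b), using subchannels with nearly common zeros.
- We compute the limit of $F$ for a family of long channels, and deduce Theorems 2 and 3.

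## IV. Analysis of $F$

### A. Expressions for $\mathbf Q$ and $\mathbf M$

We only need channels of the form $h=(a,b,0,\dots,0)^T$. Let $\mathbf A,\mathbf B:\mathcal P_L\to\mathcal P_{2L}$ be the multiplications by $a$ and $b$, and set

$$w=|a|^2+|b|^2,\qquad \mathbf G=\mathbf A\mathbf A^H+\mathbf B\mathbf B^H .$$

**Lemma 1.** *For admissible $h$, we have $\mathbf M=\mathbf M_0+\sigma^2\mathbf M_1$, where $\mathbf M_0$ and $\mathbf M_1$ are positive semidefinite, annihilate $h$, and are continuous functions of $h$ alone. The function $F$ is unchanged when $h(z)$ is replaced by $\mathbf Uh(e^{i\vartheta}z)$ with $\mathbf U$ unitary.*

*Now let $h=(a,b,0,\dots,0)^T$. Then $\mathbf G$ is positive definite. For $f=(f_1,f_2,\tilde f)\in\mathcal P_L^N$ and $r=af_2-bf_1$,*

$$f^H\mathbf Qf=\int|r|^2+(L+1)\|\tilde f\|^2,\qquad f^H\mathbf M_0f=\int w|r|^2+(L+1)^2\|\tilde f\|^2 .\tag{3}$$

*If $\tilde f=0$ and $f\perp h$, then*

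$$f^H\mathbf M_1f=\int w|f|^2 .\tag{4}$$

*If $f$ is a coordinate vector belonging to one of the last $N-2$ antennas, then*

$$f^H\mathbf M_1f\le (L+1)^2/\lambda_{\min}(\mathbf G).\tag{5}$$

*Proof:* See Appendix A. ∎

For $N=2$, the first formula in (3) is the known identity between the subspace and cross-relation criteria [9].

Let $d_i$ be the nonzero eigenvalues of $\mathbf Q$, with orthonormal eigenvectors $\mathbf u_i$. Define

$$\rho_i=\frac{\mathbf u_i^H\mathbf M\mathbf u_i}{d_i}=\rho_i^0+\sigma^2\rho_i^1,\qquad t_i=\frac1{1+xd_i},\qquad \omega_i=d_it_i^3,\qquad \pi_i=\frac{\omega_i}{\sum_j\omega_j}.$$

By (3), the eigenvalues are of two kinds. There are the $2L+1$ eigenvalues of $\mathbf G$, for which $\rho_i^0$ is the value of the form $\mathcal T_{2L}(w)$ at the corresponding unit eigenvector of $\mathbf G$. There are also $(N-2)(L+1)$ eigenvalues with $d_i=\rho_i^0=L+1$.

Differentiating (2) shows that $F'(x)$ has the sign of $\Gamma(x)-\gamma$, where

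$$\Gamma(x)=x\sum_i\pi_i\rho_i .$$

An equivalent stationarity equation is used for ridge regression in [6]. The function $\Gamma$ is rational, does not depend on $\gamma$, vanishes at $0$ and tends to infinity. Hence:

- If $\Gamma'\ge0$, then for every $\gamma$, $F'$ has one positive zero, where it changes from negative to positive.
- If $\Gamma(x')>\gamma>\Gamma(x'')$ for some $x'<x''$, then $F$ has at least two strict local minima. This condition is open in $(h,\sigma^2,\gamma)$.

Since $x\omega_i'/\omega_i=3t_i-3$, we have

$$\Gamma'(x)=D[\rho]:=\sum_i\pi_i\rho_i\,(1+3t_i-3\bar t\,),\qquad \bar t=\sum_i\pi_it_i .\tag{6}$$

The functional $D$ is linear in $\rho$, and $D[1]=1$.

### B. Channels with one or two taps

If $L=0$, all the $d_i$ equal $1$ and $\Gamma$ is linear. Theorem 1(a) then follows from (6) and the next lemma.

**Lemma 2.** *Let $L=1$. Then $D[\rho^1]\ge0$ for every $N$, and $D[\rho^0]\ge0$ for $N\le5$.*

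*Proof:* See Appendix B. ∎

### C. Subchannels with nearly common zeros

Let $a,b,c\in\mathcal P_L$ with $a\ne0$. Suppose that

$$h_\epsilon=(a,\ \epsilon b+\epsilon^2c,\ 0,\dots,0)^T$$

is admissible after normalization for all small $\epsilon>0$. Let $\mathbf P$ be the orthogonal projector of $\mathcal P_{2L}$ onto $(a\mathcal P_L)^\perp$. We assume that $\mathbf{PB}\neq0$, and define

$$\rho_-=\frac{\sum_{l=0}^L\|a\,\mathbf P(z^lb)\|^2}{\sum_{l=0}^L\|\mathbf P(z^lb)\|^2}.\tag{7}$$

Let $\phi_i$ be orthonormal eigenvectors of $\mathcal T_L(|a|^2)$, with eigenvalues $\delta_i$, and put $\delta_*=(L+1)\|a\|^2$. We define $\rho_+$ as the weighted mean of

- the quotients $\|a^2\phi_i\|^2/\|a\phi_i\|^2$, with weights $\delta_i^{-2}$, and
- $(N-2)(L+1)$ copies of $\delta_*$, each with weight $\delta_*^{-2}$.

**Lemma 3.** *If $\rho_+>4\rho_-$, then for every sufficiently small $\epsilon>0$, the function $\Gamma$ of $h_\epsilon/\|h_\epsilon\|$ is not monotone when $\sigma^2$ is small enough.*

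*Proof:* The ratio $\rho_+/\rho_-$ is invariant under scaling, so take $\|a\|=1$. By continuity, we may put $\sigma=0$. The matrix $\mathbf G$ of the normalized channel is

$$\mathbf G_\epsilon=\big(\mathbf A\mathbf A^H+\epsilon^2\mathbf B\mathbf B^H+O(\epsilon^3)\big)/\|h_\epsilon\|^2 .$$

Of its eigenvalues, $L+1$ tend to the $\delta_i$. The others are $O(\epsilon^2)$, and their spectral projector is $\mathbf P_\epsilon=\mathbf P+O(\epsilon^2)$. Since $\mathbf{PA}=0$, we get $\epsilon^{-2}\mathbf P_\epsilon\mathbf G_\epsilon\mathbf P_\epsilon\to\mathbf{PBB}^H\mathbf P$. Therefore, at $x=\zeta\epsilon^{-2/3}$ with $\zeta>0$ fixed,

$$\epsilon^{-2}\mathbf G_\epsilon(\mathbf I+x\mathbf G_\epsilon)^{-3}\to\zeta^{-3}\big((\mathbf A\mathbf A^H)^+\big)^2+\mathbf{PBB}^H\mathbf P .$$

Take traces against $\mathbf I$ and against $\mathcal T_{2L}(w)$, where $w\to|a|^2$, and add the eigenvalues of the second kind. This gives

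$$\epsilon^{2/3}\,\Gamma(\zeta\epsilon^{-2/3})\to\zeta\,\frac{\beta_+\rho_++\beta_-\rho_-\zeta^3}{\beta_++\beta_-\zeta^3},$$

where $\beta_+$ is the total weight in $\rho_+$ and $\beta_-$ is the denominator of (7). At $\zeta^3=2\beta_+/\beta_-$, the derivative of the limit is $(4\rho_--\rho_+)/3<0$. A pointwise limit of nondecreasing functions is nondecreasing, so the lemma follows. ∎

Theorem 1(b) is now a consequence of the next lemma.

**Lemma 4.** *If $L\ge2$, or if $L=1$ and $N\ge6$, then $a,b,c$ can be chosen so that $\rho_+>4\rho_-$.*

*Proof:* See Appendix C. ∎

### D. Limit of $F$ for long channels

**Lemma 5.** *Fix $\sigma^2$ and $\gamma$. Let $d\ge0$ be a bounded measurable function on the unit circle with $\int d=1/2$. There is a sequence of admissible two-antenna channels along which $F$ tends to*

$$\Phi(x)=\int\frac{1+2x^2(d^2+\sigma^2d)/\gamma}{(1+xd)^2}.\tag{8}$$

*The convergence holds with all derivatives, uniformly on bounded subsets of $[0,\infty)$.*

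*Proof:* The Fejér means of $d$ are positive trigonometric polynomials with the same average. They are uniformly bounded and converge to $d$ in $L^1$. By a diagonal argument, we may therefore assume that $d$ is a positive trigonometric polynomial, of degree $k$ say.

By the Fejér–Riesz theorem, $d=|a|^2$ for some $a\in\mathcal P_k$ with no zero in the closed unit disc. For $L\ge k$, let $b(z)=z^L\overline{a(1/\bar z)}$. This polynomial has degree $L$ and all its zeros lie in the open disc. Hence $h=(a,b)^T$ is admissible, with $w=2d$. On the circle,

$$|r|^2=d|f|^2-2\operatorname{Re}\big(z^{-L}a^2f_2\bar f_1\big).$$

The average of the last term against $1$ or $w$ involves at most $3k+1$ coefficients of each of $f_1$ and $f_2$.

Write $\simeq$ for equality up to a matrix whose rank and norm are bounded independently of $L$. Since $\mathcal T_L(d)$ is banded, $\mathcal T_L(d^2)\simeq\mathcal T_L(d)^2$. With $\mathbf T=\mathbf I_2\otimes\mathcal T_L(d)$, Lemma 1 gives

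$$\mathbf Q\simeq\mathbf T,\qquad\mathbf M\simeq2\mathbf T^2+2\sigma^2\mathbf T .$$

By the resolvent identity, these substitutions change (2) by $O(1/L)$. Szegő's theorem [10] states that $(L+1)^{-1}\operatorname{Tr}\chi(\mathcal T_L(d))\to\int\chi(d)$ for every continuous $\chi$. Thus $F\to\Phi$ pointwise.

Finally, $\mathbf Q$ and $\mathbf M$ are bounded in norm, so each derivative of $F$ is bounded on bounded sets, uniformly in $L$. The Arzelà–Ascoli theorem completes the proof. ∎

### E. Arbitrary shapes

Put $\beta=2/\gamma$ and

$$\psi(t)=\frac{1+\beta t^2}{(1+t)^2}.$$

The next lemma rests on a positive mixture of dilations of $\psi'$ that vanishes identically. Perturbations of a nearly flat mixture were used in [11] to construct Gaussian mixtures with many modes.

**Lemma 6.** *The functions $C_0+\sum_iq_i\psi(\alpha_ix)$, with finitely many $q_i,\alpha_i>0$ and $C_0\in\mathbb R$, are dense in $C^2(I)$.*

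*Proof:* These functions form a convex cone. If it is not dense, the Hahn–Banach theorem gives a nonzero continuous functional $\Lambda$ such that $\Lambda(1)=0$ and

$$K(\alpha):=\Lambda\big(\psi(\alpha\,\cdot)\big)\ge0\quad\text{for all }\alpha>0 .$$

For $0<s<2$, with $\mathrm B$ the Beta function,

$$\int_0^\infty t^{s-1}\psi'(t)\,dt=2\,\mathrm B(s,3-s)\Big(\frac{\beta s}{2-s}-1\Big).$$

Choose $s=2/(1+\beta)$, so that this integral is zero.

Since $\Lambda(1)=0$, we can write $\Lambda(\varphi)=\Lambda_1(\varphi')$ with $\Lambda_1$ continuous on $C^1(I)$. The norm of $\alpha\psi'(\alpha\,\cdot)$ in $C^1(I)$ is $O(\min(\alpha,1/\alpha))$. We may therefore exchange $\Lambda_1$ and the integral:

$$\int_0^\infty\alpha^{s-2}K(\alpha)\,d\alpha=\Lambda_1(x^{-s})\int_0^\infty t^{s-1}\psi'(t)\,dt=0 .$$

As $K$ is continuous and nonnegative, it vanishes identically. For $k\ge1$, the coefficient of $t^k$ in $\psi$ is $(-1)^k[k+1+\beta(k-1)]\neq0$. Expanding $K$ at $\alpha=0$ gives $\Lambda(x^k)=0$ for all $k$. Polynomials are dense in $C^2(I)$, so $\Lambda=0$, a contradiction. ∎

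*Proof of Theorem 2:* By Lemma 6, it suffices to treat $\varphi(x)=\sum_iq_i\psi(\alpha_ix)$ with $\sum_iq_i=1$. For small $\tau>0$, put $\theta=\tau/(2\sum_iq_i\alpha_i)$. Let $d=\alpha_i/\tau$ on disjoint arcs of normalized lengths $\theta q_i$, and $d=0$ elsewhere. Then $\int d=1/2$, and (8) gives

$$\frac{\Phi(\tau x)-1+\theta}{\theta}=\varphi(x)+\beta\sigma^2\tau\sum_i\frac{q_i\alpha_ix^2}{(1+\alpha_ix)^2}.$$

The last term tends to zero in $C^2(I)$ as $\tau\to0$. Fix a small $\tau$ and apply Lemma 5. ∎

### F. Loss at the first local minimum

*Proof of Theorem 3:* Take an orthonormal eigenbasis $(\mathbf u_i)$ of $\mathbf Q$, this time including $h$. Let $r_i$ be the associated polynomials of Lemma 1, and put

$$m_i=\mathbf u_i^H\mathbf M\mathbf u_i,\qquad J_i=\int|r_i|^2/w .$$

On the circle, $\sum_i|r_i|^2=(L+1)w$, so the $2(L+1)$ numbers $J_i$ have mean $1/2$. By (3) and the Cauchy–Schwarz inequality, $d_i^2\le m_iJ_i$. Hence

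$$(1+xd_i)^2\le(1+x^2m_i/\gamma)(1+\gamma J_i).$$

So $F$ is at least the mean of the numbers $(1+\gamma J_i)^{-1}$, and Jensen's inequality gives $F\ge(1+\gamma/2)^{-1}$. Since $F(x_1)<F(0)=1$, the supremum is at most $1+\gamma/2$.

For the converse, fix $\theta\in(0,1)$. Let $d$ equal a small $\delta>0$ on a fraction $1-\theta$ of the circle, and the constant $d_+$ that makes $\int d=1/2$ on the rest. For $\sigma=0$,

$$\Phi(x)=\theta\psi(d_+x)+(1-\theta)\psi(\delta x).$$

The function $\psi$ is at most $\max(1,\beta)$. It has its unique minimum $(1+\gamma/2)^{-1}$ at $\gamma/2$. Hence

$$\Phi\big(\gamma/(2\delta)\big)<(1+\gamma/2)^{-1}+\theta\max(1,\beta).$$

As $\delta\to0$, $\Phi$ converges uniformly on $[0,2\gamma\theta]$ to $1-\theta+\theta\psi(x/(2\theta))$. This limit exceeds $1-\theta$, and it is strictly smaller at $\gamma\theta$ than at both endpoints.

Choose $\delta$ small, then $\sigma>0$ small, and then a channel from Lemma 5, so that all these strict inequalities persist. Then $x_1<2\gamma\theta$ and $F(x_1)>1-\theta$, while $\min F<(1+\gamma/2)^{-1}+\theta\max(1,\beta)$. Letting $\theta\to0$ proves the theorem. ∎

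## V. Conclusion

The asymptotic MSE of the semi-blind subspace estimator is guaranteed to be quasi-convex exactly for flat channels, and for two-tap channels with at most five antennas. In all other dimensions, a local search for the weight can meet several minima. For long channels, the curve can have any shape up to rescaling, and its first minimum can offer almost no gain over the pilots alone.

All the results concern the window of $L+1$ samples. The classification for longer windows is left open.

## Appendix A: Proof of Lemma 1

Identify a row vector $g$ of length $N(L+1)$ with a row of $N$ polynomials of degree at most $L$. Then $g\mathbf H(f)$ is the coefficient vector of $g(z)f(z)$. Let $(g_j)$ be an orthonormal basis of the rows satisfying $g(z)h(z)=0$. We have $\boldsymbol\Pi=\sum_jg_j^Hg_j$, and so

$$f^H\mathbf Qf=\sum_j\int|g_j(z)f(z)|^2 .\tag{9}$$

Write $\mathbf H=\mathbf H(h)$. First-order perturbation of the noise projector of $\mathbf H\mathbf H^H+\sigma^2\mathbf I$ gives

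$$\hat{\boldsymbol\Pi}\mathbf H=-\boldsymbol\Pi\hat{\mathbf R}(\mathbf H^+)^H+O_P(1/p).$$

Put $e_j=g_j\mathbf H(f)\mathbf H^+$. This is the row of least norm with $e_j(z)h(z)=g_j(z)f(z)$, and it is orthogonal to every $g_i$. Since $f^H\hat{\mathbf Q}h=\operatorname{Tr}\{\mathbf H(f)^H\hat{\boldsymbol\Pi}\mathbf H\}$,

$$f^H\hat{\mathbf Q}h=-\frac1p\sum_k\sum_j(g_j\mathbf V_k)\,\overline{\big(g_j\mathbf H(f)\mathbf S_k+e_j\mathbf V_k\big)}+O_P(1/p).$$

The summands are centered, stationary and finitely dependent, so the central limit theorem applies.

To find the variance, expand the sum into noise–symbol products and centered noise–noise products. Distinct products are uncorrelated, by independence and circularity. The two types have variances $\sigma^2$ and $\sigma^4$. Collecting the terms with equal lag and using Parseval's identity gives

$$f^H\mathbf Mf=\int\Big|\sum_jg_j(z)^Hg_j(z)f(z)\Big|^2+\sigma^2\int\Big|\sum_jg_j(z)^He_j(z)\Big|^2 .\tag{10}$$

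The two terms define $\mathbf M_0$ and $\mathbf M_1$, and both vanish at $f=h$. They are determined by $\boldsymbol\Pi\mathbf H(f)$ and $\boldsymbol\Pi\mathbf H(f)\mathbf H^+$, so they are continuous in $h$. The stated invariances follow from (9) and (10).

Now let $h=(a,b,0,\dots,0)^T$. The polynomials $a,b$ are coprime and one of them has degree $L$. Hence $[\mathbf A\ \mathbf B]$ has a one-dimensional kernel and is onto, so $\mathbf G$ is positive definite. For the basis $(g_j)$ we take $(-b,a,0,\dots,0)$ and the coordinate rows of the last $N-2$ antennas. This yields (3).

If $\tilde f=0$, only the first row contributes to $\mathbf M_1$. The row $e=(f_2,-f_1,0,\dots,0)$ solves $eh=r$. When $f\perp h$ it is orthogonal to all the $g_j$, so it has least norm. This gives (4).

In the situation of (5), exactly $L+1$ rows contribute. For each of them, $|g_j(z)|=1$ and $g_jf$ is a monomial, so $\|e_j\|^2\le1/\lambda_{\min}(\mathbf G)$. The triangle inequality gives (5). ∎

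## Appendix B: Proof of Lemma 2

By Lemma 1, we may assume that $h=(a,b,0,\dots,0)^T$ and that $\kappa=\mathbf h_0^H\mathbf h_1$ lies in $[0,1/2]$. Put $\eta=\|\mathbf h_0\|^2-1/2$ and $\nu=\sqrt2\kappa$. Then $w=1+\kappa(z+z^{-1})$. In the basis $(1-z^2)/\sqrt2,\ (1+z^2)/\sqrt2,\ z$,

$$\mathbf G-\tfrac12\mathbf I=\begin{pmatrix}0&\eta&0\\ \eta&0&\nu\\0&\nu&1/2\end{pmatrix},\qquad \mathcal T_2(w)-\mathbf I=\begin{pmatrix}0&0&0\\0&0&\nu\\0&\nu&0\end{pmatrix}.\tag{11}$$

Interlacing with the submatrix on indices $1,3$, together with $\operatorname{Tr}\mathbf G=2$, gives

$$0<d_1\le\tfrac12\le d_2\le1\le d_3\le\tfrac32 .$$

The remaining $2(N-2)$ indices $i\ge4$ have $d_i=\rho_i^0=2$. For $i\le3$, we have $\rho^0_i\le1+\nu<41/24$.

**Step 1: if $0\le\rho_i\le4\rho_1$ for all $i$, then $D[\rho]\ge0$.**

For $i,j\ge2$,

$$|t_i-t_j|\le\frac1{1+x/2}-\frac1{1+2x}\le\frac13 .$$

Also $0\le t_1-t_j\le1$. For a set $E$ of indices with total weight $\pi_E$, (6) gives

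$$D[1_E]=\pi_E+3\sum_{i\in E,\,j\notin E}\pi_i\pi_j(t_i-t_j).$$

This is at least $\pi_E^2$ if $1\in E$, and at least $\pi_E(\pi_E-2\pi_1)$ otherwise.

Normalize $\rho_1=1$, and let $m(s)$ be the weight of $E_s=\{i:\rho_i>s\}$. For $s'<1\le s$, we have $m(s')\ge\pi_1+m(s)$. Since $\rho=\int_0^41_{E_s}\,ds$,

$$D[\rho]\ge\int_1^4\Big[\tfrac13(\pi_1+m)^2+m(m-2\pi_1)\Big]ds=\tfrac13\int_1^4(\pi_1-2m)^2\,ds\ge0 .$$

**Step 2: the noise term.**

The eigenvalues of $\mathcal T_1(w)$ are $1\pm\kappa$. By (4), $\rho_1^1\ge1/(2d_1)$ and $\rho_2^1,\rho_3^1\le3/(2d_1)$. By (5), $\rho_i^1\le2/d_1$ for $i\ge4$. Step 1 gives $D[\rho^1]\ge0$.

Step 1 also gives $D[\rho^0]\ge0$ when $\rho_1^0\ge1/2$. From now on we write $\rho=\rho^0$, and assume that $\rho_1<1/2$ and $N\le5$.

**Step 3: location of the spectrum.**

Let $(\xi_1,\xi_2,\xi_3)$ be a real unit eigenvector of $\mathbf G$ for $d_i$, in the basis of (11). The eigenvalue equations give

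$$\rho_i-1=2\nu\xi_2\xi_3=2(d_i-1)\xi_3^2=(2d_i-1)(\xi_2^2-\xi_1^2).\tag{12}$$

Write $d_1=1/2-\mu$ and $d_2=1/2+y$. By (12), $\mu>0$ and $1-2y\le\rho_2\le1\le\rho_3$.

For $i=1$, the first eigenvalue equation gives $\xi_1^2=q\xi_2^2$ with $q=\eta^2/\mu^2$, and (12) forces $q<1$. Substituting (12) into $\xi_1^2+\xi_2^2+\xi_3^2=1$ yields

$$\frac1{1-\rho_1}=\frac{1+q}{2\mu(1-q)}+\frac1{1+2\mu}.$$

The left side is less than $2$, so $\mu>1/3$. Since $\mu\le1/2$, we also get $\rho_1\ge(1+3q)/(3+q)$. Hence $q<1/5$ and $\rho_1\ge1/3+5q/6$.

The trace and determinant of the first matrix in (11) give $d_3=1+\mu-y$ and $\mu y(1/2+\mu-y)=\eta^2/2$. Thus

$$q=2y\Big(1+\frac{1/2-y}{\mu}\Big)\ge4y(1-y).$$

It follows that $y<1/18$ and $q\ge3y$. With $\rho_*=(1+2y)^2/3$, we obtain

$$\tfrac13\le\rho_*<\tfrac5{12},\qquad\rho_*\le\rho_1,\qquad\tfrac89\le\rho_2\le1\le\rho_3<\tfrac{41}{24},\qquad\tfrac54\le d_3\le\tfrac32 .\tag{13}$$

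**Step 4: elimination of the smallest eigenvalue.**

Let $\theta=1-\pi_1$, and let $\langle\cdot\rangle$ denote the average over $i\ge2$ with weights $\omega_i$. The coefficient of $\rho_1$ in (6) is positive, so replacing $\rho_1$ by $\rho_*$ does not increase $D$. Using $D[1]=1$ and $\bar t\le1-\theta+\theta\langle t\rangle$, we find

$$D[\rho]\ge\rho_*+\theta\big\langle(\rho-\rho_*)(3t-2\langle t\rangle)\big\rangle+\theta(3\theta-2)\langle\rho-\rho_*\rangle\langle1-t\rangle .\tag{14}$$

We claim that the middle term is nonnegative. The $t_i$ with $i\ge2$ are within a factor $4$ of one another. So, for a set $E$ with $\langle1_E\rangle=m$,

$$\frac{\big\langle1_E\,(3t-2\langle t\rangle)\big\rangle}{\langle t\rangle}\ge\frac{3m}{4-3m}-2m\ge-\frac5{12}.$$

The last inequality is equivalent to $72m^2-75m+20\ge0$, and this quadratic has negative discriminant. For $i\ge2$ we have $\rho_i\in[8/9,2]$. Decomposing $\rho$ into level sets gives

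$$\big\langle(\rho-\rho_*)(3t-2\langle t\rangle)\big\rangle\ge\Big(\frac89-\frac5{12}-\frac5{12}\cdot\frac{10}9\Big)\langle t\rangle>0,$$

which proves the claim.

For the last term of (14), note that $\theta(3\theta-2)\ge-1/3$. The sequences $\rho_i$ and $1-t_i$ are both nondecreasing in $i\geq2$, so Chebyshev's sum inequality gives

$$D[\rho]\ge\rho_*-\tfrac13\big\langle(\rho-\rho_*)(1-t)\big\rangle .$$

It remains to show that $\sum_{i\ge2}Z_i\le0$, where

$$Z_i=\omega_i\big[(\rho_i-\rho_*)(1-t_i)-3\rho_*\big].$$

**Step 5: an inequality in one variable.**

Put $s=1+2y\ge1$, so that $d_2=s/2$ and $3\rho_*=s^2$. Then

$$\omega_2\ge\frac4{s^2(x+2)^3},\qquad 1-t_2\le\frac{s^2x}{x+2},\qquad\rho_2-\rho_*\le\frac23 .$$

Consequently,

$$Z_2\le-\frac{4(x+6)}{3(x+2)^4}.$$

For $i\ge3$, the bound $\rho_*\ge1/3$ gives

$$Z_i\le\frac{(\rho_i-4/3)x-1/d_i}{d_i^2\,(x+1/d_i)^4}.$$

Let $U=\max(x-3/4,0)/(x+1/2)^4$. By (13), $Z_3\le U/4$. For $i\ge4$ we have $Z_i\le U/6$, and there are at most six such indices because $N\le5$. Thus $\sum_{i\ge3}Z_i\le5U/4$.

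It therefore suffices to check that the following polynomial is positive for $x\ge0$:

$$16(x+6)(x+\tfrac12)^4-15(x-\tfrac34)(x+2)^4=x(x^2-13)^2+7x^2(x-2)^2+\big(\tfrac{49}4x^4-86x^2+186\big).$$

The last bracket is positive because $86^2<49\cdot186$. ∎

## Appendix C: Proof of Lemma 4

**Case 1: $L=1$.**

Take $a=1+z$, $b=z$ and $c=0$. The range of $\mathbf P$ is spanned by $1-z+z^2$, so $\rho_-=2/3$. The eigenvalues $\delta_i$ are $1$ and $3$, with quotients $2$ and $10/3$, and $\delta_*=4$. Hence

$$\rho_+=\frac{64/27+(N-2)/2}{10/9+(N-2)/8}.$$

This exceeds $8/3$ exactly when $N-2>32/9$, that is, when $N\ge6$.

**Case 2: $L\ge2$.**

Let $k=\lfloor L/2\rfloor$ and $a_0(z)=1-\sqrt3z+z^2$. Take

$$a(z)=a_0(z^k),\qquad b=z^k,\qquad c=z^L .$$

All zeros of $a$ lie on the unit circle, where $\epsilon b+\epsilon^2c$ does not vanish for $0<\epsilon<1$. The last tap is nonzero, so the normalized channel is admissible.

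All the quadratic forms involved split over the residue classes of the exponents modulo $k$. If $L\neq3$, each class contains $n=2$ or $n=3$ of the exponents $0,\dots,L$. If $L=3$, there is a single class, with $n=4$. On a class, $\mathbf A$ and $\mathbf B$ act as multiplication by $a_0$ and by $z$, from $\mathcal P_{n-1}$ to $\mathcal P_{n+1}$. For odd $L$, the monomial $z^{2L}$ is orthogonal to both ranges and contributes nothing to (7).

*Upper bound for $\rho_-$.* Index the coefficients of $\mathcal P_{n+1}$ by $m=-(n+1)/2,\dots,(n+1)/2$. The orthogonal complement of $a_0\mathcal P_{n-1}$ is spanned by the two sequences $r_m=\cos(m\pi/6)$ and $r_m=\sin(m\pi/6)$. By parity they are orthogonal, and they remain so after multiplication by $a_0$.

For either sequence, only the four outer coefficients of $a_0r$ can be nonzero, and

$$\|a_0r\|^2=2\big(r_{(n+1)/2}^2+r_{(n+3)/2}^2\big),$$

where $r_{(n+3)/2}$ is given by the same trigonometric formula.

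Let $E(r)$ be the sum of the squares of the $n$ inner coefficients of $r$. The quotient (7), restricted to one class, is the mean of the two numbers $\|a_0r\|^2/\|r\|^2$ with weights $E(r)/\|r\|^2$. The table lists the triples $\big(\|r\|^2,\ E(r),\ \|a_0r\|^2\big)$, with $s=\sqrt3/2$.

| $n$ | cosine | sine | quotient (7) |
|---|---|---|---|
| 2 | $(2+s,\ 1+s,\ 2-s)$ | $(2-s,\ 1-s,\ 2+s)$ | $47/65$ |
| 3 | $(3,\ 5/2,\ 1/2)$ | $(2,\ 1/2,\ 7/2)$ | $83/156$ |
| 4 | $(3,\ 2+s,\ 2-2s)$ | $(3,\ 2-s,\ 2+2s)$ | $5/12$ |

The number $\rho_-$ is a weighted mean over the classes. Therefore $\rho_-<3/4$ if $L\ne3$, and $\rho_-<1/2$ if $L=3$.

*Lower bound for $\rho_+$.* The Fourier coefficients of index $0,1,2,3$ are $(5,-2\sqrt3,1,0)$ for $|a_0|^2$, and $(51,-24\sqrt3,22,-4\sqrt3)$ for $|a_0|^4$.

The matrix $\mathcal T_2(|a_0|^4-3|a_0|^2)$ has first row $(36,-18\sqrt3,19)$. On antisymmetric vectors it acts as $17$. Its block on symmetric vectors has positive trace and determinant $36$. It is thus positive definite, and $\|a_0^2f\|^2>3\|a_0f\|^2$ for all nonzero $f\in\mathcal P_2$.

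The matrix $\mathcal T_3(|a_0|^4-2|a_0|^2)$ has first row $(41,-20\sqrt3,20,-4\sqrt3)$. Its symmetric and antisymmetric blocks have positive traces and determinants $321\mp184\sqrt3>0$. Thus $\|a_0^2f\|^2>2\|a_0f\|^2$ for all nonzero $f\in\mathcal P_3$.

Finally, $\delta_*=5(L+1)>3$. Hence $\rho_+>3$ if $L\neq3$, and $\rho_+>2$ if $L=3$. In both cases $\rho_+>4\rho_-$, for every $N\ge2$. ∎

## References

[1] A. Kammoun, K. Abed-Meraim and S. Affes, "Quasi-convexity of the asymptotic channel MSE in regularized semi blind estimation," arXiv:1303.4012, 2013.

[2] V. Buchoux, O. Cappé, E. Moulines and A. Gorokhov, "On the performance of semi-blind subspace-based channel estimation," *IEEE Trans. Signal Process.*, vol. 48, 2000.

[3] E. de Carvalho and D. Slock, "Deterministic quadratic semi-blind FIR multichannel estimation: algorithms and performance," in *Proc. ICASSP*, 2000.

[4] X. Zhang, A. Kammoun and M.-S. Alouini, "Semi-blind channel estimation for dynamic NTN systems via spiked random matrix theory," arXiv:2608.25694, 2026.

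[5] F. F. Yilmaz and R. Heckel, "Regularization-wise double descent: why it occurs and how to eliminate it," arXiv:2206.01378, 2022.

[6] J. Timmermans and S. A. Alvarez, "Optimal ridge regularization revisited," arXiv:2605.28679, 2026.

[7] W. T. Stephenson, Z. Frangella, M. Udell and T. Broderick, "Can we globally optimize cross-validation loss? Quasiconvexity in ridge regression," arXiv:2107.09194, 2021.

[8] E. Moulines, P. Duhamel, J.-F. Cardoso and S. Mayrargue, "Subspace methods for the blind identification of multichannel FIR filters," *IEEE Trans. Signal Process.*, vol. 43, 1995.

[9] H. H. Zeng and L. Tong, "Connections between the least-squares and the subspace approaches to blind channel estimation," *IEEE Trans. Signal Process.*, vol. 44, 1996.

[10] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*. University of California Press, 1958.

[11] Y. Polyanskiy and Y. Wu, "Self-regularizing property of nonparametric maximum likelihood estimator in mixture models," arXiv:2008.08244, 2020.
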